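# The stability region of fair electric vehicle charging on meshed AC networks with a common X/R ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $\alpha$-fair charging of electric vehicles (EVs) under the full alternating current (AC) power flow equations. EVs arrive according to Poisson processes, have exponential energy requirements and draw active power only. No voltage may drop by more than a fraction $\Delta$. The topology and the line lengths are arbitrary, but all lines have the same ratio $x/r$ of reactance to resistance.

For $\alpha\ge1$ and $\Delta\le 1/(4+3x^2/r^2)$, we determine the stability region up to its boundary. The queue is positive recurrent if the mean demand lies in the interior of the set of feasible loads, and transient if it lies outside this set. For $\alpha<1$ the same holds under a smaller bound on $\Delta$. The feasible set need not be convex, however small $\Delta$ is, and fair charging then fails to be maximally stable. The proof rests on a hidden convexity: under the same bound on $\Delta$, the logarithm of every voltage magnitude is concave in the logarithms of the loads.

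We also find the exact worst-case ratio between the stability regions of the AC model and its linearization. To first order, the gap between them is governed by the variance of a hitting time.

## 1 Introduction

The number of EVs that a neighborhood can charge is limited by the voltage drop in its distribution network. When vehicles arrive at random and share the available power, the network behaves as a queue whose service rates are constrained by the power flow equations. The first question about this queue is which arrival rates it can sustain.

Christianen, Cruise, Janssen, Shneer, Vlasiou and Zwart [7] study this question for a line of $N$ stations with equal resistances, no reactance and equal arrival rates. They obtain thresholds of order $1/N^2$ under the Distflow and the Linearized Distflow models, and show that the limiting ratio of the two is close to 1. Their analysis uses a scalar recursion along the line. It leaves open what the stability region is on other networks, and whether the linearized model can be trusted there.

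We answer both questions for networks of any size and topology whose lines have a common ratio $x/r$, with arbitrary arrival rates.

* Under an explicit bound on the allowed voltage drop, every logarithmic voltage magnitude is a concave function of the utilities of the stations (Theorem 3.1). The fair allocation problem is therefore a convex program in these variables. The bound depends only on $x/r$ and $\alpha$. For $\alpha\ge1$, it allows a drop of 10% when $x/r\le1.4$ and a drop of 5% when $x/r\le 2.3$.
* Under the same bound, the stability region is the set of feasible loads, up to its boundary (Theorem 3.2). It can be strictly smaller than the convex hull of that set (Proposition 3.1).
* As long as the voltage limit is not below the collapse voltage of a single line, the linearized model is least accurate on the network with one station (Theorem 3.3). This comparison also covers trees with unequal ratios. Theorem 3.4 gives the leading error term for each individual network with a common ratio.

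**Distribution networks.** A network is *radial* if it is a tree and *meshed* if it contains cycles. On a tree, the phase angles can be eliminated from the power flow equations, which gives the Distflow model [2]. On a meshed network with reactance, the angles must be consistent around every cycle, and this is a non-convex constraint. A common ratio $x/r$ describes a network built from one type of cable. Proposition 3.2 shows that Theorem 3.1 is false without this assumption.

**Power flow models.** Exact convex relaxations are known under various conditions for radial networks and networks with phase shifters [15], and for direct current networks [13]. For radial networks with a common ratio, the set of solvable loads is convex [11, 12]. Dvijotham, Mallada and Simpson-Porco [11] pose the extension of their results to meshed networks as an open problem. The convexity result for meshed networks in [10] concerns an energy function of the voltages at fixed loads.

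Fixed-point arguments give sufficient conditions for solvability, with error bounds for linearization, on general networks [3, 9]. The inner bound in Theorem 3.3 follows that approach, with an invariant set that makes the bound on voltage magnitudes sharp.

**Stability conditions for EV charging.** The connection between EV charging and bandwidth-sharing networks is due to Carvalho, Buzna, Gibbens and Kelly [6], who observe a critical arrival rate in simulations. Fluid approximations on trees are developed in [1], and the two Distflow models are compared by simulation in [8].

For convex constraint sets, $\alpha$-fair allocations are maximally stable [4, 5]. Shneer and Stolyar [17] prove stability inside a coordinate-convex constraint set without assuming convexity. The stability region may then be larger than the constraint set and may depend on $\alpha$ [5, 14]. The necessary and the sufficient conditions of Liu, Proutière, Yi, Chiang and Poor [14] agree under a continuity hypothesis on the allocation. Here continuity is derived from the power flow equations, and transience is proved directly, using a version of the Lyapunov function of Massoulié [16]. We know of no earlier determination of the stability region for meshed networks with reactance.

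Section 2 describes the model and Section 3 states the results. Theorems 3.1 and 3.2 are proved in Sections 4 and 5. Appendix A proves the comparison results and Appendix B constructs the examples.

**Notation.** Vectors are indexed by the stations. Products, quotients, absolute values and inequalities of vectors are taken coordinate-wise. We write $\|\cdot\|$ for the maximum norm, $e_i$ for a unit vector, $\mathrm i$ for the imaginary unit and $\bar z$ for a complex conjugate. A set in $\mathbb R_+^N$ is *coordinate-convex* if it contains the box $[0,p]$ whenever it contains $p$.

## 2 Model description

### 2.1 Queuing model of EV-charging

There are $N$ charging stations, and $X_j(t)$ is the number of EVs at station $j$ at time $t$. The following assumption holds throughout.

**Assumption 2.1.** EVs arrive at the stations according to independent Poisson processes with rates $\lambda_j>0$. Their energy requirements are independent $\mathrm{Exp}(1)$ variables.

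Fix $\alpha\in(0,\infty)$. Let $U(p)=p^{1-\alpha}/(1-\alpha)$ for $\alpha\neq1$ and $U(p)=\log p$ for $\alpha=1$. In state $n$, the stations receive the powers

$$
\pi(n)\in\arg\max\Big\{\sum_{j:\,n_j>0}n_j^\alpha\,U(p_j)\;:\;p\in\mathcal C,\ \ p_j=0\text{ if }n_j=0\Big\},\tag{2.1}
$$

where the constraint set $\mathcal C$ is defined below and ties are broken in any fixed way. This is the $\alpha$-fair rule of [7], with the convention that an empty station draws no power. The coordinate $X_j$ increases by one at rate $\lambda_j$ and decreases by one at rate $\pi_j(X)$. Stability means positive recurrence of $X$.

### 2.2 Distribution network model

The network is a connected graph on $\{0,1,\dots,N\}$. Node $0$ is the root and has voltage $V_0=1$. The other nodes are the stations. If deleting the root disconnects the graph, both the power flow equations and (2.1) separate over the components. We therefore assume that the stations form a connected graph.

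Each line is a series impedance $z_{jk}=r_{jk}+\mathrm ix_{jk}$ with $r_{jk}>0$ and $x_{jk}\ge0$.

**Assumption 2.2.** There is a $\theta\in[0,\pi/2)$ such that $z_{jk}=e^{\mathrm i\theta}/w_{jk}$, with $w_{jk}>0$, for every line.

Thus $x/r=\tan\theta$. Put $w_{jk}=0$ if there is no line between $j$ and $k$, and define

$$(Lf)_j=\sum_{k=0}^Nw_{jk}(f_j-f_k),\qquad j=1,\dots,N.$$

On vectors with $f_0=0$, the operator $L$ is symmetric. Its inverse $G$ has positive entries.

### 2.3 Power flow models

Let $\Delta\in(0,1)$ be the maximal relative voltage drop, and abbreviate

$$v=1-\Delta,\qquad\delta=\Delta/v,\qquad c=\cos\theta .$$

**AC model.** Station $j$ consumes active power $p_j\ge0$ and no reactive power, so it draws the current $p_j/\bar V_j$. Let $Z$ be the inverse of the admittance matrix with the root removed. The complex voltages satisfy

$$V=1-Z\,(p/\bar V).\tag{2.2}$$

Under Assumption 2.2 we have $Z=e^{\mathrm i\theta}G$, and (2.2) becomes

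$$LV=-e^{\mathrm i\theta}\,p/\bar V.\tag{2.3}$$

A solution is *admissible* if $|V|\ge v$. The constraint set is

$$\mathcal C=\{p\ge0:\ (2.2)\text{ has an admissible solution}\}.$$

On a tree this is the Distflow model. The paper [7] normalizes the root voltage to $1/v$, which multiplies all powers by $1/v^2$.

**Linearized model.** With $R=\operatorname{Re}Z$, this model replaces $|V|^2$ by $1-2Rp$. Its constraint set is the polytope

$$\mathcal C^L=\{p\ge0:\ 2\|Rp\|\le1-v^2\}.$$

On a tree this is the Linearized Distflow model. The queue governed by $\mathcal C^L$ has stability region $\mathcal C^L$, up to its boundary [4]. In what follows, $X$ is always the queue governed by $\mathcal C$.

Under Assumption 2.2, and on every tree, admissible solutions satisfy $|V|^2\le1-2Rp$ (Appendix A.1). Hence $\mathcal C$ is compact. By the implicit function theorem, it contains all small $p\ge0$. It follows that $\pi(n)\ne0$ for $n\ne0$, so $X$ is irreducible.

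The last assumption limits the voltage drop.

**Assumption 2.3.** $\ \delta\le\frac13\min(\alpha,1)\cos^2\theta$.

For $\alpha\ge1$, this is the condition $\Delta\le1/(4+3x^2/r^2)$.

## 3 Main results

### 3.1 Geometry of the constraint set

For positive vectors $p^0$ and $p^1$, define the *$\alpha$-segment* $(p^s)_{0\le s\le1}$ by

$$U(p^s_j)=(1-s)U(p_j^0)+sU(p_j^1).$$

For $\alpha=1$ it consists of the weighted geometric means of $p^0$ and $p^1$.

**Theorem 3.1.** *Suppose that Assumptions 2.2 and 2.3 hold. Then every $p\in\mathcal C$ has exactly one admissible solution $V(p)$. If $p^0$ and $p^1$ are distinct positive vectors in $\mathcal C$, their $\alpha$-segment lies in $\mathcal C$, and*

$$s\mapsto\log|V_i(p^s)|$$

*is strictly concave for every station $i$.*

In the variables $U(p_j)$, problem (2.1) therefore maximizes a linear function over a convex set. By continuity, this remains true when some stations are empty.

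### 3.2 Stability conditions under the AC model

**Theorem 3.2.** *Suppose that Assumptions 2.1–2.3 hold. The process $X$ is positive recurrent if $\lambda$ lies in the interior of $\mathcal C$, and transient if $\lambda\notin\mathcal C$.*

A positive vector lies in the interior of $\mathcal C$ exactly when it has a solution with $|V|>v$ (Corollary 4.1). So, away from the boundary, stability is decided by one power flow computation at the mean demand. We do not treat $\lambda$ on the boundary.

The usual proof of instability separates $\lambda$ from $\mathcal C$ by a hyperplane. The next result shows that such a hyperplane need not exist. It also shows that Assumption 2.3 must depend on $\alpha$.

**Proposition 3.1.** *For every $\theta\in(0,\pi/2)$ and $\Delta\in(0,1)$, there is a network with one cycle, satisfying Assumption 2.2, for which $\mathcal C$ is not convex. If $\delta\le c^2/3$, this network has an arrival vector $\lambda$ for which $X$ is transient for all $\alpha\ge1$ and positive recurrent for all sufficiently small $\alpha$.*

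Neither assumption of Theorem 3.1 can be dropped.

**Proposition 3.2.** *For every $\alpha$, the conclusion of Theorem 3.1 fails on some network in each of the following cases.*

1. *Assumption 2.2 holds with $\theta>0$, and $\log(1+\delta)>(\pi/2-\theta)\cot\theta$.*
2. *The value of $\Delta$ is arbitrary, and the lines may have either of two given distinct impedance angles.*

As $\theta\to\pi/2$, we have $(\pi/2-\theta)\cot\theta\sim\cos^2\theta$. For $\alpha\ge1$, the bound on $\delta$ in Theorem 3.1 is thus asymptotically within a factor 3 of the best possible.

### 3.3 Comparison of stability regions

Define

$$P_*(\Delta,\theta)=\frac{2}{1+\sqrt{1+(v^{-2}-1)/\cos^2\theta}} .$$

For $\theta=0$ this equals $2(1-\Delta)/(2-\Delta)$. The next theorem does not need Assumption 2.3.

**Theorem 3.3.** *Let $\theta\in[0,\pi/2)$ and $2v\cos(\theta/2)\ge1$. Suppose that Assumption 2.2 holds, or that the network is a tree whose impedance angles lie in $[0,\theta]$. Then*

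$$P_*(\Delta,\theta)\,\mathcal C^L\subseteq\mathcal C\subseteq\mathcal C^L .$$

*For every $\alpha$, the process $X$ is positive recurrent in the interior of $P_*\mathcal C^L$ and transient outside $\mathcal C^L$. The first inclusion is an equality for a single line with angle $\theta$. The factor 1 in the second inclusion cannot be lowered uniformly over networks.*

The condition $2v\cos(\theta/2)\ge1$ says that $v$ is at least the collapse voltage of a single line. It holds for every $\theta$ when $\Delta\le0.29$. For $\theta=0$ it is the condition $\Delta\le\frac12$ of [7]. When it holds with equality, the inner bound agrees with the solvability threshold of Cui and Sun [9], specialized to a common angle.

| $\Delta$ | Line of [7], $N\to\infty$ | $P_*$ for $x=0$ | $P_*$ for $x=r$ | $P_*$ for $x=2r$ |
|---|---|---|---|---|
| 0.01 | 0.9966 | 0.9950 | 0.9900 | 0.9758 |
| 0.05 | 0.9828 | 0.9744 | 0.9511 | 0.8924 |
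| 0.1 | 0.9647 | 0.9474 | 0.9041 | 0.8084 |
| 0.2 | 0.9248 | 0.8889 | 0.8138 | 0.6774 |

*Table 1. The ratio for the uniform resistive line, and the worst ratio over the networks of Theorem 3.3.*

We next locate a given network between the two extremes. Fix a demand profile $a>0$. Let $\rho$ and $\rho^L$ be the largest numbers with $\rho a\in\mathcal C$ and $\rho^La\in\mathcal C^L$. Consider the continuous-time random walk $Y$ with jump rates $w_{jk}$. Let $\tau$ be its hitting time of the root, and put

$$A=\int_0^\tau a_{Y(t)}\,dt .$$

A subscript $j$ indicates that the walk starts at $j$. We scale $a$ so that $\max_j\mathbb E_jA=1$.

**Theorem 3.4.** *Suppose that Assumption 2.2 holds and $\delta\le c^2/3$. With $\varepsilon=(1-v^2)/(4c^2)$,*

$$\frac{\rho^L}{\rho}=\max_j\big(\mathbb E_jA+\varepsilon\operatorname{Var}_jA\big)+O(\varepsilon^2),$$

*where the implied constant is absolute.*

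By Theorem 3.2, this is the ratio of the critical arrival rates for all $\alpha\ge1$.

**Remark 3.1.** Suppose that all lines are identical and all arrival rates are equal. The linearized threshold is then $(1-v^2)/(2rT)$, where $T$ is the largest mean hitting time of the root for the walk with unit jump rates. On a line, $T=N(N+1)/2$, which is the $1/N^2$ law of [7]. Both the mean and the variance of $A$ are largest at the far end of the line, and $\operatorname{Var}_NA\to2/3$. So for large $N$, the ratio $\rho/\rho^L$ is $1-\frac\Delta3(1+x^2/r^2)$ to first order. For $x=0$ this matches the values from [7] in Table 1.

## 4 Proof of Theorem 3.1

The proof has four steps. First we confine the voltages to a narrow sector. Next we show that the sensitivities of a voltage to the loads lie in a fixed cone. We then use these sensitivities as weights in a Hardy-type inequality, which controls the second derivative without reference to the topology. Finally, we pass from local to global concavity.

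Sections 4.1 and 4.2 use only Assumption 2.2 and $\delta\le c^2/3$.

### 4.1 Uniqueness and phase angles

Let $\varphi=\arcsin(\frac13c\sin\theta)$. Then $\sin\varphi\le\sin(\theta/2)$, $\sin\varphi\le\frac16$ and $\cos\varphi\ge1-\frac1{15}\sin^2\theta$. Hence

$$
\varphi\le\frac\theta2,\qquad\frac\theta2+\varphi<\frac\pi3,\qquad\cos(\theta+\varphi)\ge c\Big(1-\frac25\sin^2\theta\Big)>0.\tag{4.1}
$$

For an admissible solution $V$, write

$$\psi=\arg V,\qquad\ell=1-|V|,\qquad J=p/|V|,\qquad\sigma=p/|V|^2.$$

The linearization of (2.3) in $V$ is the real-linear operator

$$\mathcal Mf=Lf-\sigma\,\mathcal Rf,\qquad\mathcal Rf=e^{\mathrm i(\theta+2\psi)}\bar f,$$

acting on complex vectors with $f_0=0$. It is symmetric for the inner product $\langle f,g\rangle=\operatorname{Re}\sum_j\bar f_jg_j$.

**Lemma 4.1.** *Every admissible solution satisfies*

$$L\ell\ge cJ,\qquad\|G\sigma\|\le\tfrac13,\qquad-\varphi\le\psi\le0.\tag{4.2}$$

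*Each $p\in\mathcal C$ has a unique admissible solution $V(p)$. Moreover, $V(\cdot)$ extends to a smooth solution of (2.3) on a neighborhood of $p$ in $\mathbb R^N$.*

*Proof.* We have $|V_j|-|V_k|\le\operatorname{Re}\big(\bar V_j(V_j-V_k)\big)/|V_j|$. Summing with weights $w_{jk}$ and using (2.3) gives $L|V|\le-cJ$, which is the first inequality. It follows that $GJ\le\ell/c$, and so

$$G\sigma\le GJ/v\le\delta/c\le\tfrac13 .$$

By (2.2), $|1-V|\le GJ\le\ell/c$. Since $|1-V|^2=\ell^2+4|V|\sin^2(\psi/2)$, we get

$$2|\sin(\psi/2)|\le\frac{\ell\tan\theta}{\sqrt{|V|}}\le\delta\tan\theta\le\sin\varphi\le2\sin(\varphi/2).$$

Thus $|\psi|\le\varphi$. In the identity $1-V=G(Je^{\mathrm i(\theta+\psi)})$, all angles $\theta+\psi_k$ now lie in $[0,\pi]$. Hence $\operatorname{Im}V\le0$ and $\psi\le0$.

If $\tilde V$ is a second admissible solution, (2.2) gives $|V-\tilde V|\le G(J|V-\tilde V|)/v\le\frac13\|V-\tilde V\|$, so $V=\tilde V$. Admissible solutions are bounded, so uniqueness implies that $V(\cdot)$ is continuous on $\mathcal C$. Finally, $\mathcal M$ is invertible because $\|G\sigma\|<1$. The implicit function theorem gives the smooth extension. $\square$

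### 4.2 Sensitivity of the voltages

Fix $p\in\mathcal C$ and a station $i$. Let $g$ be the solution of

$$\mathcal Mg=e_i/\bar V_i.\tag{4.3}$$

By symmetry of $\mathcal M$, every $f$ with $f_0=0$ satisfies

$$\operatorname{Re}(f_i/V_i)=\langle g,\mathcal Mf\rangle.\tag{4.4}$$

**Lemma 4.2.** *For every station $j$, we have $g_j\neq0$ and $\gamma_j:=\arg g_j\in[-\varphi,\theta/2]$.*

*Proof.* Let $K$ be the closed cone in $\mathbb C$ with arguments in $[-\varphi,\theta/2]$. In coordinate $j$, the map $\mathcal R$ is the reflection in the line with angle $\theta/2+\psi_j$. So $I+\mathcal R$ is twice the orthogonal projection onto this line. The direction $\theta/2+\psi_j$ lies in $K$, and the opening of $K$ is less than $\pi/2$. Therefore $I+\mathcal R$ maps $K^N$ into itself.

Let $\tilde G=(L+\operatorname{diag}\sigma)^{-1}$. Its entries are positive and at most those of $G$. Equation (4.3) is equivalent to

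$$g=\tilde G(e_i/\bar V_i)+\tilde G\big(\sigma(I+\mathcal R)g\big).$$

The operator in the last term preserves $K^N$ and has norm at most $2\|G\sigma\|\le\frac23$. The first term is nonzero in every coordinate and has argument $\psi_i\in[-\varphi,0]$. The Neumann series for $g$ proves the claim. $\square$

Put $\beta=\theta+\psi-\gamma$. By (4.1), (4.2) and Lemma 4.2,

$$0\le\beta\le\theta+\varphi<\frac\pi2,\qquad|\theta-\beta|<\frac\pi3,\qquad|\gamma|\le\frac\theta2,\qquad|\psi|\le\frac\theta2.\tag{4.5}$$

Differentiating (2.3) in $p_j$ gives $\mathcal M\,\partial_jV=-e^{\mathrm i\theta}e_j/\bar V_j$. By (4.4),

$$\frac{\partial\log|V_i|}{\partial p_j}=-\frac{|g_j|}{|V_j|}\cos\beta_j<0.\tag{4.6}$$

**Corollary 4.1.** *If $p\in\mathcal C$ and $0\le\tilde p\le p$ with $\tilde p\ne p$, then $\tilde p\in\mathcal C$ and $|V(\tilde p)|>v$. A point $p\in\mathcal C$ is interior to $\mathcal C$, relative to $\mathbb R_+^N$, if and only if $|V(p)|>v$.*

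*Proof.* Move along the segment from $p$ to $\tilde p$. At each point of $\mathcal C$, the smooth extension of $V$ has strictly increasing magnitudes in this direction, by (4.6). Since $\mathcal C$ is closed, the segment never leaves it.

If $|V(p)|>v$, the extension is admissible at all nearby nonnegative loads. If $|V_i(p)|=v$ for some $i$, then (4.6) shows that a small increase of any load leaves $\mathcal C$. $\square$

### 4.3 The second derivative

Primes denote derivatives in $s$. Along an $\alpha$-segment, $p^{-\alpha}p'$ is constant. Hence

$$p'=p\,\xi,\qquad p''=\alpha\,p\,\xi^2\tag{4.7}$$

for a real vector $\xi$, which is nonzero if the endpoints differ.

**Lemma 4.3.** *Suppose that Assumptions 2.2 and 2.3 hold. If a smooth path satisfies (4.7) with $\xi\ne0$ at a positive point $p\in\mathcal C$, then $(\log|V_i|)''<0$ at that point.*

*Proof.* Let $u=\overline{V'/V}$. Differentiating (2.3) once and twice gives

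$$
LV'=-e^{\mathrm i\theta}\frac p{\bar V}(\xi-u),\qquad
\mathcal MV''=-e^{\mathrm i\theta}\frac p{\bar V}\big(\alpha\xi^2-2u(\xi-u)\big).\tag{4.8}
$$

We have $(\log|V_i|)''=\operatorname{Re}(V_i''/V_i)-\operatorname{Re}u_i^2$. So (4.4) yields

$$
-(\log|V_i|)''=\operatorname{Re}u_i^2+\sum_jJ_j|g_j|\Big[\alpha\xi_j^2\cos\beta_j-2\operatorname{Re}\big(e^{\mathrm i\beta_j}u_j(\xi_j-u_j)\big)\Big].\tag{4.9}
$$

The terms containing $u$ have no fixed sign, and $u_j$ depends on $\xi$ throughout the network. We control them by an inequality with the same weights $J_j|g_j|$.

*Step 1: a weighted inequality.* We have $\ell\ge cGJ>0$ at all stations. Put

$$h=|V|/\ell\ge1/\delta,\qquad\Phi=|V'|^2/\ell,\qquad\Phi_0=0.$$

Fix a station $j$ and let $\omega=V_j'/\ell_j$. For every node $k$, including the root,

$$\Phi_k\ge2\operatorname{Re}(\bar\omega V_k')-|\omega|^2\ell_k,$$

with equality at $k=j$. This gives the discrete form of Picone's inequality,

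$$(L\Phi)_j\le2\operatorname{Re}\big(\bar\omega\,(LV')_j\big)-|\omega|^2(L\ell)_j.$$

Since $\bar\omega=\bar V_ju_j/\ell_j$, it follows from (4.2) and (4.8) that

$$L\Phi\le-J\Big[2h\operatorname{Re}\big(e^{\mathrm i\theta}u(\xi-u)\big)+c\,h^2|u|^2\Big].\tag{4.10}$$

Let $m=\operatorname{Re}g=|g|\cos\gamma>0$. By (4.3), $Lg=e_i/\bar V_i+\sigma\mathcal Rg$. The argument of $\mathcal Rg$ is $\theta+2\psi-\gamma$, which lies in $[-\theta/2,\theta+\varphi]$. So $\mathcal Rg$ has positive real part, and

$$Lm\ge e_i\cos\psi_i/|V_i|.$$

By symmetry of $L$,

$$\sum_jm_j(L\Phi)_j=\sum_j\Phi_j(Lm)_j\ge h_i|u_i|^2\cos\psi_i .$$

Combining this with (4.10), we obtain

$$
0\ge h_i|u_i|^2\cos\psi_i+\sum_jJ_j|g_j|\cos\gamma_j\Big[2h_j\operatorname{Re}\big(e^{\mathrm i\theta}u_j(\xi_j-u_j)\big)+c\,h_j^2|u_j|^2\Big].\tag{4.11}
$$

*Step 2: reduction to one station.* Put

$$\kappa=\frac{\delta}{\cos(\theta/2)},\qquad y=\kappa h\cos\gamma,\qquad D=ye^{\mathrm i\theta}-e^{\mathrm i\beta}.$$

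By (4.5), we have $1\le y\le\kappa h$ and $\kappa h_i\cos\psi_i\ge1$. Add $\kappa$ times (4.11) to (4.9). The two terms outside the sums add up to a nonnegative number, so

$$-(\log|V_i|)''\ge\sum_jJ_j|g_j|\,B_j,$$

where

$$B=\alpha\xi^2\cos\beta+2\operatorname{Re}\big(Du(\xi-u)\big)+c\,h\,y\,|u|^2 .$$

It remains to show that each $B_j$ is a positive definite form in $(\xi_j,u_j)$.

*Step 3: positive definiteness.* We drop the index $j$. Since $|\theta-\beta|<\pi/3$ and $y\ge1$,

$$|D|^2<y^2-y+1\le y^2 .$$

Moreover,

$$B\ge\alpha\xi^2\cos\beta-2|D||\xi||u|+(chy-2|D|)|u|^2 .$$

The right-hand side is therefore positive definite if $y\le\alpha(ch-2)\cos\beta$. As $y\le\kappa h$ and $h\ge1/\delta$, it suffices to show

$$\kappa\le\alpha(c-2\delta)\cos\beta.\tag{4.12}$$

Assumption 2.3 gives $c-2\delta\ge c(3-2c)/3$ and $\alpha c^2/3\ge\delta$. By (4.1) and (4.5), the right-hand side of (4.12) is at least $\delta(3-2c)(1-\frac25\sin^2\theta)$.

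Write $t=1-c\in[0,1)$. Then $\cos(\theta/2)=\sqrt{1-t/2}\ge1-t/3$ and $(1+2t)(1-t/3)\ge1+t$. Hence

$$
\cos\frac\theta2\,(3-2c)\Big(1-\frac25\sin^2\theta\Big)\ge(1+t)\Big(1-\frac45t+\frac25t^2\Big)=1+\frac t5(1-2t+2t^2)\ge1 .
$$

This proves (4.12). $\square$

### 4.4 From local to global concavity

Let $p^0,p^1\in\mathcal C$ be positive and distinct. The $\alpha$-segment between $\rho p^0$ and $\rho p^1$ is $\rho p^s$. Let $\rho_*$ be the largest $\rho\le1$ for which this segment lies in $\mathcal C$. It exists and is positive, since $\mathcal C$ is closed and contains all small loads. By Lemma 4.3, every function $s\mapsto\log|V_i(\rho_*p^s)|$ is strictly concave.

Suppose that $\rho_*<1$. Corollary 4.1 gives $|V|>v$ at both endpoints, and concavity gives $|V|>v$ along the whole segment. The segment is then a compact subset of the interior of $\mathcal C$, so $\rho_*$ can be increased. This is a contradiction. Hence $\rho_*=1$, and Theorem 3.1 follows. $\square$

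## 5 Proof of Theorem 3.2

We first prove positive recurrence. For transience, we show that the allocation is continuous and gives little power to relatively short queues. We then construct a function that increases in overload and use it to show that the process escapes inside a cone.

We write $\mathcal Q$ for the generator of $X$. In this section only, $|n|$ denotes $\sum_jn_j$.

### 5.1 Positive recurrence

The next lemma is the Lyapunov argument of Shneer and Stolyar [17]. We allow two comparison points because Proposition 3.1 needs them.

**Lemma 5.1.** *Suppose that $p^0,p^1>0$ and that $[0,p^0]$ and $[0,p^1]$ lie in $\mathcal C$. If some $\nu>\lambda$ satisfies $U(\nu)\le\frac12\big(U(p^0)+U(p^1)\big)$, then $X$ is positive recurrent.*

*Proof.* The restrictions of $p^0$ and $p^1$ to the nonempty stations are feasible in (2.1). By optimality of $\pi(n)$ and concavity of $U$,

$$0\le\sum_{j:\,n_j>0}n_j^\alpha\big(U(\pi_j)-U(\nu_j)\big)\le\sum_j(n_j/\nu_j)^\alpha(\pi_j-\nu_j).$$

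For $F(n)=\sum_j\nu_j^{-\alpha}\sum_{l=1}^{n_j}l^\alpha$, this gives

$$\mathcal QF(n)\le\sum_j\nu_j^{-\alpha}\big(\lambda_j(n_j+1)^\alpha-\nu_jn_j^\alpha\big).$$

The right-hand side tends to $-\infty$ as $|n|\to\infty$, so Foster's criterion applies. $\square$

If $\lambda$ is interior to $\mathcal C$, choose $\nu\in\mathcal C$ with $\nu>\lambda$. By Corollary 4.1, the lemma applies with $p^0=p^1=\nu$. This proves the first half of Theorem 3.2.

### 5.2 Properties of the allocation

We extend (2.1) to real vectors $n>0$. The allocation is unchanged when $n$ is multiplied by a positive scalar.

**Lemma 5.2.** *For $n>0$, the maximizer $\pi(n)$ is unique, positive and continuous in $n$. Moreover, $\pi_j(n)\to0$ uniformly as $n_j/|n|\to0$.*

*Proof.* For $\alpha\ge1$, positivity follows from $U(0)=-\infty$. Let $\alpha<1$, and suppose that a maximizer $p$ has $p_j=0$. Since $p\ne0$, all voltage magnitudes have a positive derivative in the direction $-p$, by (4.6). The same holds in the direction $-p+\eta e_j$ for small $\eta>0$. So $(1-s)p+s\eta e_j\in\mathcal C$ for small $s>0$. This change gains an amount of order $s^{1-\alpha}$ and loses $O(s)$, a contradiction.

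Suppose that there are two maximizers. The midpoint of their $\alpha$-segment has the same objective value and satisfies $|V|>v$, by Theorem 3.1. It can therefore be improved, a contradiction. Continuity follows from uniqueness and the compactness of $\mathcal C$.

For the last claim, suppose that along a sequence with $|n|=1$ we have $n_j\to0$ and $\pi(n)\to p$ with $p_j>0$. By Corollary 4.1, halving $p_j$ gives a relative interior point of $\mathcal C$. So there is an $\eta>0$ such that, far enough along the sequence, we may halve $\pi_j(n)$ and multiply the other coordinates by $1+\eta$ without leaving $\mathcal C$.

The loss at station $j$ tends to zero. The gain is a fixed positive multiple of $\sum_{k\ne j}n_k^\alpha\pi_k(n)^{1-\alpha}$, and this sum stays bounded away from zero. For $\alpha\ge1$ this holds because $\mathcal C$ is bounded. For $\alpha<1$ it holds because the optimal value is bounded away from zero while its $j$th term vanishes. This contradicts optimality. $\square$

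### 5.3 A function that increases in overload

From now on, let $\lambda\notin\mathcal C$. For $n>0$, put

$$d(n)=\lambda-\pi(n),\qquad H(n)=\sum_jn_j^\alpha\big(U(\lambda_j)-U(\pi_j(n))\big).$$

The function $H$ is homogeneous of degree $\alpha$. For $\alpha=1$, its negative is the Lyapunov function of [16].

**Lemma 5.3.** *The function $H$ is continuously differentiable, and $\nabla H(n)\cdot d(n)>0$ for all $n>0$. There is an $n^*>0$ with $H(n^*)>0$.*

*Proof.* Let $S(n)$ be the optimal value in (2.1). For $n,\tilde n>0$, optimality gives

$$\sum_j(\tilde n_j^\alpha-n_j^\alpha)U(\pi_j(n))\le S(\tilde n)-S(n)\le\sum_j(\tilde n_j^\alpha-n_j^\alpha)U(\pi_j(\tilde n)).$$

By Lemma 5.2, $S$ is continuously differentiable with $\partial_jS=\alpha n_j^{\alpha-1}U(\pi_j)$. Hence

$$\nabla H\cdot d=\alpha\sum_jn_j^{\alpha-1}\big(U(\lambda_j)-U(\pi_j)\big)(\lambda_j-\pi_j).$$

This is positive, since $U$ is strictly increasing and $\pi(n)\ne\lambda$.

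Let $p^*$ be the largest multiple of $\lambda$ in $\mathcal C$. Then $0<p^*<\lambda$, and $|V_i(p^*)|=v$ for some $i$. By (4.6), we can define $n^*>0$ through

$$(n_j^*)^\alpha=-(p_j^*)^\alpha\,\partial_j\log|V_i|(p^*).$$

Let $p\in\mathcal C$ be positive. Concavity along the $\alpha$-segment from $p^*$ to $p$ gives

$$0\le\log|V_i(p)|-\log v\le-\sum_j(n_j^*)^\alpha\big(U(p_j)-U(p_j^*)\big).$$

So $\pi(n^*)=p^*$, and therefore $H(n^*)>0$. $\square$

### 5.4 Transience

Normalize $|n^*|=1$. Let $b_0$ be an upper bound for $|\sum_j(\lambda_j-p_j)|$ over $p\in\mathcal C$. By Lemma 5.2, we can choose $\eta\in(0,\min_jn_j^*)$ such that $\eta b_0\le\min_j\lambda_j/4$, and such that $\pi_j(n)\le\lambda_j/2$ whenever $n>0$ and $n_j\le2\eta|n|$. The functions $F_j(n)=n_j-\eta|n|$, for $j=1,\dots,N$, then satisfy

$$\nabla F_j\cdot d(n)\ge\lambda_j/4\qquad\text{if }n>0\text{ and }n_j\le2\eta|n|.\tag{5.1}$$

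On the compact set $\{|n|=1,\ n\ge\eta\}$, there are constants $c_1,c_2>0$ with $\nabla H\cdot d\ge c_1$ and $H\le c_2$. For $0<\epsilon<H(n^*)^{1/\alpha}$, consider the cone

$$\mathcal K=\{n>0:\ n_j\ge\eta|n|\text{ for all }j,\ \ H(n)\ge\epsilon^\alpha|n|^\alpha\}.$$

By homogeneity, on $\mathcal K$ we have

$$\nabla\big(H^{1/\alpha}-\epsilon|n|\big)\cdot d\ \ge\ \frac{c_1}{\alpha}\min\big(\epsilon^{1-\alpha},\,c_2^{1/\alpha-1}\big)-\epsilon b_0 .$$

Fix $\epsilon$ so small that the right-hand side is positive. Let $F_0$ be a positive multiple of $H^{1/\alpha}-\epsilon|n|$, chosen so that $F_0\le\eta|n|/2$ on $\mathcal K$. All of $F_0,\dots,F_N$ are positive at $n^*$.

Each $F_k$ is homogeneous of degree one and continuously differentiable on the open cone $\{n>0:H(n)>0\}$, which contains $\mathcal K$. The jump rates are bounded. So for $0<\zeta\le1$, uniformly over lattice points $n\in\mathcal K$ as $|n|\to\infty$,

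$$\mathcal Qe^{-\zeta F_k}(n)=e^{-\zeta F_k(n)}\Big[-\zeta\big(\nabla F_k\cdot d(n)+o(1)\big)+O(\zeta^2)\Big].$$

Fix a small $\zeta$ and put $\Psi=\sum_{k=0}^Ne^{-\zeta F_k}$. For large $n\in\mathcal K$, the terms of $\mathcal Q\Psi$ are bounded as follows.

* The term $k=0$ is at most $-c_3e^{-\zeta F_0}$, for a constant $c_3>0$.
* A term $j\ge1$ with $n_j\le2\eta|n|$ is negative, by (5.1).
* Every other term has $F_j\ge F_0+\eta|n|/2$, and so is $o(e^{-\zeta F_0})$.

Hence $\mathcal Q\Psi\le0$ on $\mathcal K_M=\mathcal K\cap\{|n|\ge M\}$ for $M$ large enough.

When $X$ leaves $\mathcal K_M$, either some $F_k$ is negative, or $X\in\mathcal K$ and $|X|<M$. In both cases $\Psi\ge e^{-\zeta M}$. By optional stopping, the probability of ever leaving $\mathcal K_M$ from $n$ is at most $e^{\zeta M}\Psi(n)$. This bound tends to zero along the lattice points nearest to $tn^*$ as $t\to\infty$. From some state, therefore, $X$ has a positive probability of never reaching $0$. Since $X$ is irreducible, it is transient. $\square$

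## Appendix A Comparison of stability regions

### A.1 Proof of Theorem 3.3

Define $b>0$ by $|1+be^{\mathrm i\theta}|=1/v$, that is, $v^{-2}=1+2bc+b^2$. The condition $2v\cos(\theta/2)\ge1$ means that $b\le1$. We have $P_*=2c/(2c+b)$, and hence

$$P_*\mathcal C^L=\{p\ge0:\ \|Rp\|\le cbv^2\}.\tag{A.1}$$

*Networks with a common angle.* Here $R=cG$. By (2.3),

$$(L|V|^2)_j=2\operatorname{Re}\big(\bar V_j(LV)_j\big)-\sum_kw_{jk}|V_j-V_k|^2\le-2cp_j .$$

Thus $|V|^2\le1-2Rp$, and $\mathcal C\subseteq\mathcal C^L$.

Conversely, let $\|Gp\|\le bv^2$. Put $\zeta_0=1+be^{\mathrm i\theta}$ and $\omega_{jk}=G_{jk}p_k/(bv^2)$, so that $\sum_k\omega_{jk}\le1$. In the variables $\zeta_j=\zeta_0V_j$, equation (2.2) reads

$$
\zeta_j=\Big(1-\sum_k\omega_{jk}\Big)\zeta_0+\sum_k\omega_{jk}\,\Gamma(\zeta_k),\qquad
\Gamma(\zeta)=1+be^{\mathrm i\theta}\,\overline{\Big(\frac{\zeta-1}{\zeta}\Big)}.\tag{A.2}
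$$

The set $\Sigma=\{1+te^{\mathrm i\gamma}:0\le t\le b,\ 0\le\gamma\le\theta\}$ is compact and convex, and contains $\zeta_0$. For $\zeta\in\Sigma\setminus\{1\}$, we have

$$0\le\arg\zeta\le\arg(\zeta-1)\le\theta,\qquad|\zeta-1|\le|\zeta|.$$

So $\Gamma(\Sigma)\subseteq\Sigma$, and the right-hand side of (A.2) maps $\Sigma^N$ into itself. Brouwer's theorem gives a solution with $|\zeta|\ge1$, which means $|V|\ge v$.

*Trees.* For a line $e$, let $e^-$ be its endpoint nearer to the root and $e^+$ the other endpoint. Let $P_e$ be the total load beyond $e$, and let $I_e$ be the current through $e$. Write $f>e$ if line $f$ lies strictly beyond $e$.

The power that arrives at $e^+$ is $P_e+\sum_{f>e}z_f|I_f|^2$. By Ohm's law,

$$|V_{e^-}|^2-|V_{e^+}|^2=2r_eP_e+E_e,\qquad E_e=|z_e|^2|I_e|^2+2\sum_{f>e}\operatorname{Re}(z_e\bar z_f)|I_f|^2\ge0 .$$

Let $\mu=Rp$, so that $r_eP_e=\mu_{e^+}-\mu_{e^-}$. Summing along a path from the root gives the known bound $|V|^2\le1-2\mu$ [15].

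For the inner bound, put $\mu_*=\|\mu\|$. An admissible solution has $|I_e|\le P_e/v$, and $|z_e|\le r_e/c$ by hypothesis. Also

$$\sum_{f>e}r_fP_f^2=\sum_{k\text{ beyond }e}p_k(\mu_k-\mu_{e^+})\le P_e(\mu_*-\mu_{e^+}).$$

Therefore

$$v^2c^2E_e\le(r_eP_e)^2+2r_eP_e(\mu_*-\mu_{e^+})=(\mu_*-\mu_{e^-})^2-(\mu_*-\mu_{e^+})^2 .$$

This telescopes along a path, so $|V|^2\ge1-2\mu_*-\mu_*^2/(vc)^2$.

If $\mu_*<cbv^2$, it follows that every admissible solution has $|V|>v$. The linearization of (2.2) at such a solution is invertible, because $\sum_k|Z_{jk}|p_k/v^2<b\le1$. So the set of $s\in[0,1]$ with $sp\in\mathcal C$ is open, closed and nonempty, and hence $p\in\mathcal C$. Since $\mathcal C$ is closed, it contains the whole set (A.1).

*Stability.* Positive recurrence in the interior of $P_*\mathcal C^L$ follows from Lemma 5.1. If $\lambda\notin\mathcal C^L$, then $(R\lambda)_i>(1-v^2)/2$ for some $i$. The process $(RX)_i$ then has bounded jumps, bounded jump rates and drift bounded below by a positive constant. So it tends to infinity.

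*Sharpness.* For a single line with $w_{01}=1$, equation (2.2) gives $1/V=1+\sigma e^{\mathrm i\theta}$, where $\sigma=p/|V|^2$. Admissibility means $\sigma\le b$. The load $p=\sigma/(1+2\sigma c+\sigma^2)$ is increasing in $\sigma\in[0,1]$, so $\mathcal C=[0,bv^2]=P_*\mathcal C^L$. Sharpness of the factor 1 is shown in Appendix B.1. $\square$

### A.2 Proof of Theorem 3.4

Let $\mu=Ga$. By Kac's moment formula, $\mathbb E_jA=\mu_j$ and $\mathbb E_jA^2=2\big(G(a\mu)\big)_j\le2$. In particular $\rho^L=2c\varepsilon$. Write $\rho=P\rho^L$. We have $\varepsilon\le\frac16$, and Theorem 3.3 gives $1\le1/P\le1+\varepsilon/v^2$.

At the load $\rho a$, we have $V=1-\rho e^{\mathrm i\theta}G(a/\bar V)$, with $|V|\ge\frac34$ and $\|Ga\|=1$. Substituting this equation into itself gives, with absolute constants,

$$1/\bar V=1+\rho e^{-\mathrm i\theta}\mu+O(\rho^2),\qquad V=1-\rho e^{\mathrm i\theta}\mu-\rho^2G(a\mu)+O(\rho^3).$$

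Hence

$$1-|V_j|^2=2c\rho\,\mathbb E_jA+\rho^2\operatorname{Var}_jA+O(\rho^3).$$

By Corollary 4.1, the maximum of the left-hand side over $j$ is $1-v^2=2c\rho^L$. Dividing by $2c\rho$, we obtain

$$1/P=\max_j\big(\mathbb E_jA+\varepsilon P\operatorname{Var}_jA\big)+O(\varepsilon^2).$$

Since $P=1+O(\varepsilon)$, the theorem follows. $\square$

## Appendix B Examples

### B.1 Cascades and ramps

For each station $j$, choose weights $a_{jk}\ge0$ for $k<j$, with sum 1, and a number $t_j\ge0$. The *cascade* with parameter $\epsilon>0$ is the network with $w_{jk}=\epsilon^ja_{jk}$ for $k<j$, loaded by $p_j=\epsilon^jt_j$. Divide the $j$th equation of (2.3) by $\epsilon^j$. At $\epsilon=0$, the result is the triangular system

$$V_j=\hat V_j-e^{\mathrm i\theta}t_j/\bar V_j,\qquad\hat V_j=\sum_{k<j}a_{jk}V_k.\tag{B.1}$$

Let $T(s)$ be the smooth solution of $T=1-se^{\mathrm i\theta}/\bar T$ near $s=0$ with $T(0)=1$. If every $t_j/|\hat V_j|^2$ is small, then $V_j=\hat V_j\,T(t_j/|\hat V_j|^2)$ solves (B.1).

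Suppose also that $t_j<\min(v^2,|V_j|^2)$ for all $j$. For small $\epsilon$, feasibility of the cascade is then decided by (B.1):

* If $|V|>v$, the load is feasible. Indeed, the Jacobian of (B.1) is invertible, so the solution continues smoothly in $(\epsilon,t)$.
* If $|V_j|<v$ for some $j$, the load is infeasible. Otherwise admissible solutions would converge, along a sequence $\epsilon\to0$, to a solution $\tilde V$ of (B.1) with $|\tilde V|\ge v$. By induction on $j$, we would have $|V_j-\tilde V_j|=t_j|V_j-\tilde V_j|/|V_j\tilde V_j|$, and so $\tilde V=V$.

Expanding $T(s)=1-se^{\mathrm i\theta}-s^2+O(s^3)$, we find

$$
|T(s)|^2=1-2cs+O(s^2),\qquad\chi(s):=\operatorname{Im}\big(e^{-\mathrm i\theta}\log T(s)\big)=\tfrac12s^2\sin\theta+O(s^3).\tag{B.2}
$$

A *ramp of size $t$* consists of $l$ consecutive stations, each fed only by its predecessor and each with $t_j=t/l$. By (B.2), in the limit $l\to\infty$ a ramp lowers $|V|^2$ by $2ct$ and leaves $\operatorname{Im}(e^{-\mathrm i\theta}\log V)$ unchanged, provided that $|V|^2$ stays positive.

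In particular, a single ramp with $2ct<1-v^2$ is feasible for large $l$ and small $\epsilon$. Its load satisfies $\|Gp\|\ge t$. Letting $2ct$ approach $1-v^2$ shows that the factor 1 in Theorem 3.3 is sharp.

### B.2 Proof of Proposition 3.1

Starting from the root, place the following elements in order:

1. a ramp of size $t_1$;
2. one station with load parameter $t_2$;
3. a ramp of size $t_3$, whose last voltage we call $E$;
4. an unloaded station, fed with weight $\frac12$ by the previous station and weight $\frac12$ by the root;
5. a ramp of size $t_4$.

This network has one cycle. Let $t=(t_1,t_2,t_3)$ range over a small cube $(0,t_0)^3$, and first take the limit of infinitely fine ramps. Put $y=1-2ct_1$ and $s=t_2/y$. Then

$$W:=|E|^2=y|T(s)|^2-2ct_3,\qquad c\arg E=\chi(s)+\tfrac12\sin\theta\,\log W.$$

All voltages before the last ramp exceed $v$ in magnitude. The squared magnitude at the end of the last ramp is $F(t)-2ct_4$, where

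$$F(t)=\tfrac14|1+E|^2=\tfrac14\big(1+W+2\sqrt W\cos(\arg E)\big)=:\Theta(s,W).$$

We claim that $F$ is not concave on the cube. The level sets of $(s,W)$ are straight segments, because $t_1$, $t_2$ and $t_3$ are affine in $y$ when $s$ and $W$ are fixed. The function $F$ is constant on each such segment. If $F$ were concave, its Hessian would annihilate the direction of the segment, so $\nabla F$ would also be constant along it. However,

$$\frac{\partial F}{\partial t_2}=\frac{\Theta_s}{y}+\Theta_W\,\frac{d|T|^2}{ds},\qquad\Theta_s=-\frac{\sqrt W}{2c}\sin(\arg E)\,\chi'(s).$$

For small $t_0$, we have $\chi'(s)>0$ and $\arg E=-(t_1+t_2+t_3)\sin\theta+O(\|t\|^2)<0$. So $\Theta_s\ne0$, and $\partial F/\partial t_2$ varies with $y$ along the segment. This proves the claim.

Choose $t^0$ and $t^1$ in the cube such that $F$ at their midpoint is less than $\frac12(F(t^0)+F(t^1))$. For each of the two points, take $t_4$ slightly below $(F-v^2)/(2c)$. Both loads then have all voltage magnitudes above $v$, while the last voltage magnitude of their average is below $v$.

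Now take $l$ large and then $\epsilon$ small. By Appendix B.1, we obtain a finite network and loads $p^0,p^1\in\mathcal C$ whose average $\bar p$ is not in $\mathcal C$. These properties persist when we add a small load at the unloaded station. So we may assume $p^0,p^1>0$.

Finally, let $\delta\le c^2/3$. Since $\mathcal C$ is closed, we can choose $0<\lambda<\nu<\bar p$ with $\lambda\notin\mathcal C$. By Theorem 3.2, $X$ is transient for every $\alpha\ge1$. As $\alpha\to0$, we have $U(p)\to p$, so $U(\nu)\le\frac12(U(p^0)+U(p^1))$ for small $\alpha$. For such $\alpha$, Corollary 4.1 and Lemma 5.1 give positive recurrence. $\square$

### B.3 Proof of Proposition 3.2

It suffices to find a smooth branch of solutions with $|V|>v$ on which $\partial_1|V_i|>0$ at a load with $p_1=0$. Indeed, along an $\alpha$-segment that changes only $p_1$,

$$(\log|V_i|)''=\xi_1^2\big(\alpha p_1\partial_1+p_1^2\partial_1^2\big)\log|V_i|,$$

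and this is positive at nearby positive loads with $p_1$ small.

*Case 1.* In a cascade, attach station 1 to the root, and attach a ramp to the root separately. In the limit of a fine ramp, its last voltage $E$ satisfies $\arg E=\tan\theta\,\log|E|$. By hypothesis, we can therefore choose a finite ramp with $|E|>v$ and $\cos(\theta-\arg E)<0$.

Feed a final unloaded station with weight $1-\eta$ from the end of the ramp and weight $\eta$ from station 1. In (B.1), its voltage is $V_N=(1-\eta)E+\eta T(t_1)$. For small $\eta>0$, at $t_1=0$ we have $|V_N|>v$ and

$$\partial|V_N|^2/\partial t_1=-2\eta\operatorname{Re}(e^{\mathrm i\theta}\bar V_N)>0 .$$

Both inequalities persist for small $\epsilon$.

*Case 2.* Let the two angles be $\theta$ and $\theta'$. Join station 1 to the root with admittance $e^{-\mathrm i\theta}$. For $j\ge2$, join station $j$ to station $j-1$ with admittance $\epsilon^je^{-\mathrm i\theta}$, and to the root with admittance $\epsilon^je^{-\mathrm i\theta'}$. As $\epsilon\to0$, the linear network equations become triangular, and

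$$Z_{N1}\to e^{\mathrm i\theta}\big(1+e^{\mathrm i(\theta-\theta')}\big)^{-(N-1)}.$$

The limit has argument $\theta+(N-1)(\theta'-\theta)/2$, so its real part is negative for a suitable $N$. For this $N$ and small $\epsilon$, we have $\partial_1|V_N|=-\operatorname{Re}Z_{N1}>0$ at $p=0$. $\square$
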